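\documentclass[openany]{amsbook}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{enumitem}

\numberwithin{section}{chapter}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Gap Between Sharpest Tail Bounds \\ and Monotone Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take $n\ge2$ independent real random variables, each subject to a bound on the
tail of its absolute value, and a continuous function $g$ of them. Finding the
sharpest tail bound of $g$ is a non-convex optimization problem. An upper bound
which needs no optimization over distributions is obtained by replacing $g$ with
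its monotone envelope and each variable with the largest one allowed. We
determine how much this can lose. For $n=2$ it loses at most the factor
$2.4554\ldots$, which is optimal. For fixed $n\ge3$, if the sharpest bound is at
most $\eps$, then the envelope bound is at most
$(C_n+o(1))\,\eps\log^{n-2}(1/\eps)$ as $\eps\to0$. Whenever the prescribed tails
are continuous, this is attained by polynomials $g$ depending on $\eps$. The
constant $C_n$ is the value of an explicit concave variational problem, and
$C_n\sim\log n/(n-2)!$. The proofs turn the question into one about packing boxes
with disjoint projections. They also compare independent variables with variables
that satisfy their tail bounds conditionally on the past.
\end{abstract}

\tableofcontents

\chapter{Introduction}

\section{Preliminaries}\label{prelim}

Throughout, $n\ge2$, logarithms are natural, and $\Sigma x$ is the sum of the
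components of a vector $x$. As in \cite{H1}, $\mathcal B$ is the set of
non-increasing, left continuous $f:[0,\infty)\to[0,1]$ with $f(0)=1$ and
$f(\infty)=0$, and the measure of a set is also called its mass. Given
$f=(f_1,\dots,f_n)\in\mathcal B^n$, a random vector $X$ is \emph{tail bounded} if
\[
P(|X_k|\ge t)\le f_k(t),\qquad t\ge0,\ k=1,\dots,n.
\]
It is \emph{conditionally tail bounded} if this holds a.s.\ with
$P(|X_k|\ge t\mid X_1,\dots,X_{k-1})$ on the left. We write $\widetilde X$ for a
vector of independent non-negative r.v.'s with $P(\widetilde X_k\ge t)=f_k(t)$.

The r.v.'s $\xi_1,\dots,\xi_n$ are independent standard exponentials, and
$\gamma$ is their joint law. The CDF of $e^{-(\xi_1+\cdots+\xi_m)}$ is
\[
G_m(u)=u\sum_{j=0}^{m-1}\frac{\log^j(1/u)}{j!},\qquad 0<u\le1,
\]
with $G_m(0)=0$ and $G_m(u)=1$ for $u\ge1$. It is concave on $[0,\infty)$, since
its density is non-increasing there. We also put
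\[
\theta(s)=\prod_{k=1}^n(1-e^{-s_k})\quad\text{for }s\in(0,\infty]^n,
\qquad
\kappa_m=\max_{s>0}\frac{(1-e^{-s})^m}{s}\quad\text{for }m\ge2.
\]
Thus $\kappa_2=0.4072\ldots$ and $1/\kappa_2=2.4554\ldots$. Concavity of
$\log(1-e^{-s})$ gives
\begin{equation}\label{amgm}
\prod_{k=1}^m(1-e^{-s_k})\le\kappa_m\,\frac{s_1+\cdots+s_m}{m}.
\end{equation}

We need two outside results. The first is a form of the Efron--Stein inequality
\cite[Chapter 3]{BLM}: if a function of independent inputs changes by at most
$c_i$ when its $i$th input is changed, then its variance is at most
$\sum c_i^2$. The second is the Pippenger--Spencer theorem \cite{PS}, in the form
given by Kahn \cite{Kahn}; see also \cite[Theorem 2.4]{Survey}.

\begin{theorem}[Pippenger--Spencer, Kahn]\label{PSK}
For every $r$ and $\eta>0$ there is $\beta>0$ with the following property.
Suppose the edges of a finite hypergraph have at most $r$ vertices, every vertex
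is in at most $D$ edges, and every two vertices are together in at most $\beta D$
edges. Then the edges can be partitioned into at most $(1+\eta)D$ matchings.
\end{theorem}

\section{Introduction to the envelope bound}\label{results}

For $V\subset\R^n$ closed, let
\[
V^\uparrow=\{r\in[0,\infty)^n:\ \text{some }v\in V\text{ has }|v_k|\le r_k
\text{ for all }k\},
\]
which is also closed. We study three quantities:
\begin{align*}
S_f(V)&=\sup\{P(X\in V): X\text{ is tail bounded with independent components}\},\\
A_f(V)&=\sup\{P(X\in V): X\text{ is conditionally tail bounded}\},\\
M_f(V)&=P(\widetilde X\in V^\uparrow).
\end{align*}
They satisfy $S_f\le A_f\le M_f$ (lemma~\ref{sandwich}). If $g$ is continuous and
$V=g^{-1}[t,\infty)$, then $S_f(V)$ is the sharpest tail bound of $g$ at $t$,
while
\[
M_f(V)=P\big(g^*(\widetilde X)\ge t\big),\qquad
g^*(r)=\max\{g(x):|x_k|\le r_k\text{ for all }k\}.
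\]
We call $g^*$ the \emph{monotone envelope} and $M_f$ the \emph{envelope bound}.
A finite $V$ is the set $g^{-1}[0,\infty)$ for the polynomial
$g(x)=-\prod_{v\in V}\|x-v\|_2^2$.

The closest earlier work is Harrison's thesis \cite{H1}, which poses the problem
of finding $S_f(V)$. Its second chapter proves $S_f=M_f$ when $g$ is increasing
on the positive orthant and does not decrease on taking absolute values of its
arguments. For general closed $V$, its fourth chapter shows that the supremum is
attained by a \emph{shift operator} on some product set, but it gives no estimate
of the value. The set $V^\uparrow$ appears in its third chapter, as a tool for
arbitrarily dependent r.v.'s, and \cite{H2} obtains explicit bounds in that
setting. The thesis suggests the dependent supremum as an asymptotic substitute
for $S_f$. For general sets this is very lossy: if all the tails are equal and
$V=\{(r,\dots,r)\}$ with $r>0$, the two values are $f_1(r)$ and $f_1(r)^n$.

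Other recent work on sharp bounds under marginal constraints treats sums or
convex functions. See \cite{LT} for sums under arbitrary dependence, \cite{KC}
for centered variables under a tail envelope, and \cite{SW} for sums with
constraints on the means.

Our question is how far $M_f(V)$ can exceed $S_f(V)$ when nothing is assumed
about the shape of $V$. The only general answer we know of comes from aiming all
the r.v.'s at one point of $V$. With Fisher's calculation for products of
$p$-values \cite{Fisher}, this gives
\begin{equation}\label{baseline}
M_f(V)\le G_n(S_f(V)),
\end{equation}
a loss of order $\log^{n-1}(1/S_f(V))$. We show that exactly one logarithm can be
removed, and we find the optimal constant. For two r.v.'s no logarithm remains.

\begin{theorem}\label{two}
For all $f\in\mathcal B^2$ and all closed $V\subset\R^2$,
\[
\kappa_2\,M_f(V)\le S_f(V)\le M_f(V).
\]
If $f_1,f_2$ are continuous, $\kappa_2$ cannot be increased, even for finite $V$.
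\end{theorem}

\begin{theorem}\label{explicit}
For all $n\ge2$, $f\in\mathcal B^n$ and closed $V\subset\R^n$,
\[
M_f(V)\le n\,G_{n-1}\big(2S_f(V)/\kappa_n\big).
\]
\end{theorem}

To state the optimal constant, let
$\Delta=\{y\in[0,\infty)^{n-1}:\Sigma y\le1\}$, and for $y\in\Delta$ write
$y_n=1-\Sigma y$. Define
\begin{gather}
\Psi(a)=\inf_{s\in(0,\infty)^n}\frac{a\cdot s}{\theta(s)},
\qquad a\in[0,\infty)^n,\nonumber\\
C_n=\sup\int_\Delta\Psi\big(\lambda_1(y_1),\dots,\lambda_n(y_n)\big)\,dy,
\label{Cn}
\end{gather}
where the supremum is over continuous $\lambda_k:[0,1]\to(0,\infty)$ with
$\sum_k\int_0^1\lambda_k=1$.

\begin{theorem}[Main result]\label{main}
Fix $n\ge2$. In {\rm(i)} and {\rm(ii)} the $o(1)$ terms refer to $\eps\to0$ and
depend only on $n$ and $\eps$.
\begin{enumerate}[label=(\roman*)]
\item Let $f\in\mathcal B^n$ and let $V$ be closed. Then
\begin{align*}
S_f(V)\le\eps&\implies M_f(V)\le(C_n+o(1))\,\eps\log^{n-2}(1/\eps),\\
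M_f(V)\ge\eps&\implies S_f(V)\ge\frac{\eps}{(C_n+o(1))\log^{n-2}(1/\eps)}.
\end{align*}
\item If $f_1,\dots,f_n$ are continuous, there is a finite $V$ with
\[
S_f(V)\le\eps\quad\text{and}\quad M_f(V)\ge(C_n-o(1))\,\eps\log^{n-2}(1/\eps).
\]
\item One has
\[
\frac1{(n-1)!\,\kappa_n}\le C_n\le\frac1{(n-2)!\,\kappa_n}.
\]
In particular $C_2=1/\kappa_2$. Moreover $C_n\sim\log n/(n-2)!$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

For $n\ge3$ we have no closed form for $C_n$ and give no rate for the $o(1)$
terms. Theorem~\ref{explicit} is the statement to use at a given $\eps$.

The same results measure what is gained when each r.v.\ may react to the earlier
ones.

\begin{corollary}\label{conditional}
For $n=2$, all $f\in\mathcal B^2$ and all closed $V$, one has
$A_f(V)\le S_f(V)/\kappa_2$. If the tails are continuous, this constant is
optimal. For fixed $n\ge3$ and continuous tails, as $\eps\to0$,
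\[
\frac{1-o(1)}{(n-2)!}\le
\frac{\sup\{A_f(V):V\text{ closed},\ S_f(V)\le\eps\}}{\eps\log^{n-2}(1/\eps)}
\le C_n+o(1).
\]
\end{corollary}

Several of our tools are borrowed. The quantile coupling is classical, and
lemma~\ref{shift} is a finite version of the shifting argument of \cite{H1}.
Geometric grids with a random offset are standard in approximation algorithms,
see for instance \cite{GK}. Our packings are weighted matchings of separated
$n$-intervals. Matchings and covers of such families are compared, up to factors
depending on $n$, in \cite{Kaiser,AKZ}. The proof of theorem~\ref{explicit} is a
Vitali-type selection. Rounding fractional matchings with small codegrees is due
to Kahn \cite{KahnLP}.

\section{Examples of simple cases}\label{examples}

In both examples $f_k(r)=\min\{1,1/r\}$ for all $k$, and $t>1$. Both have
$M_f(V)=(1+\log t)/t$. They are solved in section~\ref{solving}.

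\textbf{Example 1}: Let $n=2$ and $V=\{v:v_1v_2=t\}$. Then
\begin{equation}\label{ex1}
\frac{\kappa_2(1+\log t)}{t}\le S_f(V)\le\frac{\kappa_2\log t+4}{t}.
\end{equation}
So the hyperbola is asymptotically extremal in theorem~\ref{two}.

\textbf{Example 2}: Let $n=3$ and $V=g^{-1}[t^2,\infty)$, where
\[
g(x)=x_1^2x_2^2\big(1-(x_1x_3-1)^2\big).
\]
Then
\begin{equation}\label{ex2}
1/t\le S_f(V)\le6/t.
\end{equation}
So for $n=3$ the logarithmic loss occurs for one fixed polynomial, at all large
thresholds. The envelope lets $X_3$ take the value $1/X_1$, but an independent
$X_3$ does not know the scale of $X_1$.

\chapter{Packings of boxes}

In this chapter we remove the tails from the problem by a change of coordinates,
and then prove the two non-asymptotic bounds.

\section{Exponential coordinates}

For $x\ge0$ let $T_k(x)=\sup\{t\ge0:f_k(t)\ge e^{-x}\}$. By left continuity,
\begin{equation}\label{galois}
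t\le T_k(x)\iff f_k(t)\ge e^{-x}\qquad(t,x\ge0).
\end{equation}
So we may take $\widetilde X_k=T_k(\xi_k)$. If $f_k$ is continuous, then
$f_k(T_k(x))=e^{-x}$, and in particular $T_k$ is injective. For closed $V$ put
\[
U(V)=\{x\in[0,\infty)^n:(T_1(x_1),\dots,T_n(x_n))\in V^\uparrow\}.
\]
This is an \emph{up-set}: it is preserved by increasing components. It is also
closed. Indeed, let $x^j\to x$ with $x^j\in U(V)$, and choose $v^j\in V$ with
$f_k(|v^j_k|)\ge e^{-x^j_k}$ for all $k$. The $v^j$ are bounded, so they have a
limit point $v\in V$. Since $f_k$ is upper semicontinuous,
$f_k(|v_k|)\ge e^{-x_k}$.

\begin{definition}[Packings]
For $x\in[0,\infty)^n$ and $s\in(0,\infty]^n$, the box with corner $x$ and side
lengths $s$ is $B(x,s)=\prod_k[x_k,x_k+s_k)$. Its mass is
$\gamma(B(x,s))=e^{-\Sigma x}\theta(s)$. A \emph{packing} is a finite family of
boxes whose $k$th sides are pairwise disjoint for every $k$. For an up-set $U$,
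$\nu(U)$ is the supremum of the total masses of packings with corners in $U$.
\end{definition}

\begin{lemma}\label{sandwich}
For $V$ closed and $U=U(V)$,
\[
\nu(U)\le S_f(V)\le A_f(V)\le M_f(V)=\gamma(U).
\]
\end{lemma}

\begin{proof}
Take a packing with corners $x^i\in U$, and choose $v^i\in V$ with
$|v^i_k|\le T_k(x^i_k)$. Put $X_k=v^i_k$ if $\xi_k$ is in the $k$th side of the
$i$th box, and $X_k=0$ if there is no such $i$. The $X_k$ are independent,
$|X_k|\le T_k(\xi_k)$, and $X\in V$ whenever $\xi$ is in one of the boxes. This
proves the first inequality. The second inequality and the equality are
immediate.

For the third, let $X$ be conditionally tail bounded and put
\[
H_k(r_1,\dots,r_k)=
P\big((r_1,\dots,r_k,\widetilde X_{k+1},\dots,\widetilde X_n)\in V^\uparrow\big).
\]
This function is non-decreasing, and the conditional law of $|X_k|$ is a.s.\
stochastically dominated by the law of $\widetilde X_k$. Hence
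$\E H_k(|X_1|,\dots,|X_k|)$ is non-increasing in $k$. It equals $M_f(V)$ at $k=0$
and is at least $P(X\in V)$ at $k=n$.
\end{proof}

A packing with one box and $s=(\infty,\dots,\infty)$ shows that
$e^{-\Sigma x}\le S_f(V)$ on $U$. This is the proof of \eqref{baseline}.

We will use the following observation twice. Given
$a_1,\dots,a_N,w_1,\dots,w_N\ge0$, there are pairwise disjoint sets $J_i$, each
empty or of the form $[a_i,b_i)$, such that
\begin{equation}\label{record}
\sum_iw_i\one_{J_i}(t)=\max\{w_i:a_i\le t\},\qquad t\ge0,
\end{equation}
where $\max\emptyset=0$. To see this, number the indices so that
$w_1\ge w_2\ge\cdots$ and take $J_i=[a_i,\min_{j<i}a_j)$, with
$\min\emptyset=\infty$.

\begin{lemma}\label{shift}
Let $V=\{v^1,\dots,v^N\}\subset[0,\infty)^n$. Suppose that for each $k$ the
numbers $v^1_k,\dots,v^N_k$ are distinct and $f_k(v^i_k)=e^{-a^i_k}>0$. If $X$ is
tail bounded with independent components, then $P(X\in V)$ is at most the mass of
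some packing with corners among $a^1,\dots,a^N$.
\end{lemma}

\begin{proof}
We have $P(X\in V)=\sum_i\prod_kp^i_k$, where $p^i_k=P(X_k=v^i_k)$. Fix $k$ and
any weights $w_i\ge0$. The events $\{X_k=v^i_k\}$ are disjoint. So stochastic
domination, \eqref{galois} and \eqref{record} give
\begin{align*}
\sum_iw_ip^i_k&\le\E\max\{w_i:v^i_k\le|X_k|\}\\
&\le\E\max\{w_i:a^i_k\le\xi_k\}=\sum_iw_iP(\xi_k\in J^i_k).
\end{align*}
Here the $J^i_k$ are disjoint, and each is empty or has left endpoint $a^i_k$.
Apply this for $k=1,\dots,n$ in turn. At each step let $w_i$ be the product of
the current values of the other $n-1$ factors, and replace $p^i_k$ by
$P(\xi_k\in J^i_k)$. The sum never decreases, and it ends as
$\sum_i\gamma(J^i_1\times\cdots\times J^i_n)$.
\end{proof}

\section{Packings that do not depend on the set}

The boxes of a good packing must sit near the boundary of $U$, which may be very
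irregular. The next lemma avoids this difficulty. It lets us choose the first
$n-1$ sides without looking at $U$, provided that the \emph{sums} of the first
$n-1$ coordinates are also kept apart. For $s\in(0,\infty)^n$ write
\[
c(s)=-\sum_{k<n}\log(1-e^{-s_k}).
\]

\begin{definition}[Configurations]
A \emph{configuration} is a finite family of pairs
$(y^i,s^i)\in\R^{n-1}\times(0,\infty)^n$ such that
\begin{enumerate}[label=(\roman*)]
\item for each $k<n$, the intervals $y^i_k+[0,s^i_k)$ are pairwise disjoint;
\item the intervals $\Sigma y^i+c(s^i)+[0,s^i_n)$ are pairwise disjoint.
\end{enumerate}
\end{definition}

For a closed up-set $U$ define
\[
F_U(y)=e^{-\Sigma y}\,P\big((y,\xi_n)\in U\big),\qquad y\in[0,\infty)^{n-1},
\]
and $F_U=0$ elsewhere on $\R^{n-1}$. Then $\int F_U=\gamma(U)$.

\begin{lemma}\label{oblivious}
For every closed up-set $U$ and every configuration,
\[
\nu(U)\ge\sum_i\theta(s^i)F_U(y^i).
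\]
\end{lemma}

\begin{proof}
Discard the pairs with $F_U(y^i)=0$. For the others put
\[
a_i=\min\{t:(y^i,t)\in U\},\qquad w_i=e^{-\Sigma y^i-c(s^i)}.
\]
Then $w_i$ is the exponential measure of $B_i'=\prod_{k<n}[y^i_k,y^i_k+s^i_k)$.
Take $J_i$ from \eqref{record}. By (i), the non-empty boxes $B_i'\times J_i$ form
a packing with corners in $U$. Its mass is $\E\max\{w_i:a_i\le\xi_n\}$.

By (ii), the intervals $(w_ie^{-s^i_n},w_i]$ are pairwise disjoint. Those with
$a_i\le t$ all lie between $0$ and $\max\{w_i:a_i\le t\}$. Comparing lengths,
\[
\max\{w_i:a_i\le t\}\ge\sum_{i:\,a_i\le t}w_i(1-e^{-s^i_n}).
\]
Put $t=\xi_n$ and take expectations. The right side becomes
$\sum_ie^{-a_i}w_i(1-e^{-s^i_n})$, which is $\sum_i\theta(s^i)F_U(y^i)$.
\end{proof}

\section{Main result for two random variables}

\begin{proof}[Proof of the inequality in theorem~\ref{two}]
Let $s$ attain $\kappa_2$, and let $0\le\omega<s$. For every $N$, the pairs
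$(\omega+is,(s,s))$, $0\le i\le N$, form a configuration. So for $U=U(V)$,
\[
\nu(U)\ge(1-e^{-s})^2\sum_{i\ge0}F_U(\omega+is).
\]
Averaging over $\omega$ gives $\nu(U)\ge\kappa_2\gamma(U)$. Now apply
lemma~\ref{sandwich}.
\end{proof}

Optimality of $\kappa_2$ is the case $n=2$ of theorem~\ref{main} (ii) and (iii),
which are proved in the next chapter.

\section{An explicit bound for $n$ random variables}

\begin{proof}[Proof of theorem~\ref{explicit}]
We may assume $U=U(V)$ is non-empty. Let $s$ attain $\kappa_n$. Recursively
choose $x^i$ to minimize $\Sigma x$ on the non-empty closed set
\[
U_i=\{x\in U:|x_k-x^j_k|\ge s\text{ for all }k\text{ and all }j<i\},
\]
and put $w_i=e^{-\Sigma x^i}$. Any finitely many of the cubes with corners $x^i$
and side $s$ form a packing, so $(1-e^{-s})^n\sum w_i\le\nu(U)$. Hence the
functions
\[
\lambda_k(t)=\sum_iw_i\one\{|t-x^i_k|<s\}
\]
satisfy $\int_0^\infty\lambda_k\le2s\sum w_i\le2\nu(U)/\kappa_n$.

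Let $x\in U=U_1$. Since $\sum w_i<\infty$, we have $\Sigma x^i\to\infty$, so
there is a last $i$ with $x\in U_i$. For this $i$ we have $e^{-\Sigma x}\le w_i$,
and $|x_k-x^i_k|<s$ for some $k$. Thus $e^{-\Sigma x}\le\lambda_k(x_k)$ for some
$k$. By the union bound and Jensen's inequality,
\[
\gamma(U)\le\sum_k\E\,G_{n-1}\big(e^{\xi_k}\lambda_k(\xi_k)\big)
\le\sum_kG_{n-1}\Big(\int_0^\infty\lambda_k\Big)
\le n\,G_{n-1}\big(2\nu(U)/\kappa_n\big).
\]
Lemma~\ref{sandwich} finishes the proof.
\end{proof}

\chapter{The sharp constant for $n$ random variables}

\section{Overview}

The functions $\lambda_k$ in \eqref{Cn} can be read as prices per unit length on
the $n$ axes. If no box has more mass than the total price of its sides, then no
packing has more mass than the total price of the axes. This gives
theorem~\ref{main} (ii). For part (i) we show that, asymptotically, prices are the
only obstruction. There are two steps.

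Step 1: By duality, find a fractional configuration that covers the simplex
evenly and overloads no axis.

Step 2: Enlarge the simplex by a factor $L$, and round the fractional
configuration to a true one with negligible loss. Lemma~\ref{oblivious} then
applies, whatever the shape of $U$.

\section{The constant $C_n$}

As an infimum of non-negative linear forms, $\Psi$ is concave, non-decreasing,
positively homogeneous and upper semicontinuous. By concavity it is continuous on
$(0,\infty)^n$, and it is positive there because $\theta(s)\le s_1$.
Approximating from above and rescaling shows that
\begin{equation}\label{Cnineq}
\int_\Delta\Psi\big(\lambda_1(y_1),\dots,\lambda_n(y_n)\big)\,dy
\le C_n\sum_k\int_0^1\lambda_k
\end{equation}
whenever the $\lambda_k\ge0$ are continuous or are indicators of intervals.

\begin{proof}[Proof of theorem~\ref{main} (iii)]
Taking all $s_k$ equal gives $\Psi(a)\le\Sigma a/\kappa_n$. The image of Lebesgue
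measure on $\Delta$ under each $y_k$ has density $(1-t)^{n-2}/(n-2)!$ on $[0,1]$.
This proves the upper bound. For the lower bound take $\lambda_k\equiv1/n$. By
\eqref{amgm} the integrand is at least $1/\kappa_n$, and $\Delta$ has volume
$1/(n-1)!$.

For $m\ge2$, the maximizer in $\kappa_m$ satisfies $m=(e^s-1)/s\le e^s$, so
$\kappa_m\le1/\log m$. Trying $s=\log n+\log\log n$ gives
$\kappa_n\ge(1-o(1))/\log n$. Hence $C_n\le(1+o(1))\log n/(n-2)!$.

Conversely, if $m$ components of $a$ equal $1$, then $\Psi(a)\ge m\log m$. This
is trivial for $m\le1$, and otherwise follows from \eqref{amgm} and
$\kappa_m\le1/\log m$. Take $\lambda_k=\one_{[0,b]}$ with $b=1/(n\log n)$. For
$y$ uniform on $\Delta$, let $N$ be the number of $k\le n$ with $y_k\le b$. Then
\[
\E N=n\big(1-(1-b)^{n-1}\big)\sim n/\log n.
\]
By \eqref{Cnineq} and Jensen's inequality,
\[
C_n\ge\frac{\E N\,\log\E N}{(n-1)!\,nb}\sim\frac{\log n}{(n-2)!}.\qedhere
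\]
\end{proof}

\section{Sets on which the envelope loses the most}

\begin{proof}[Proof of theorem~\ref{main} (ii)]
Fix $0<\eta<1$. Choose continuous $\lambda_k>0$ on $[0,1]$ such that
\[
\sum_k\int_0^1\lambda_k<1,\qquad\int_\Delta\psi>C_n-\eta,
\qquad\text{where }\psi(y)=\Psi\big(\lambda_1(y_1),\dots,\lambda_n(y_n)\big).
\]
Extend them to continuous, non-negative, compactly supported functions on
$[0,\infty)$, with total integral at most $1$. Fix $R$ with
$(1-e^{-R})^n\ge1-\eta$; then also $e^{-R}\le\eta$. For small $\eps$ define $L>1$
by $Le^{-L}=\eps$, so that $L\sim\log(1/\eps)$. Put
\[
\Lambda_k(t)=e^{-L}\lambda_k(t/L),\qquad\text{so that}\qquad
\sum_k\int_0^\infty\Lambda_k\le\eps.
\]
Let $W$ be the open set of points $x\in(0,\infty)^n$ of the form
\[
x=(Ly_1,\dots,Ly_{n-1},Ly_n+z),\qquad y\in\operatorname{int}\Delta,\quad
e^{-R}<e^{-z}<(1-\eta)^2\psi(y).
\]
Here $\Sigma x=L+z$, and $z$ is bounded independently of $L$.

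Claim: for large $L$, all $x\in W$ and all $s\in(0,\infty]^n$,
\begin{equation}\label{priced}
\gamma(B(x,s))\le\sum_k\int_{x_k}^{x_k+s_k}\Lambda_k.
\end{equation}
Put $s_k'=\min\{s_k,R\}$, so that $\theta(s')\ge(1-\eta)\theta(s)$. For
$t\in[x_k,x_k+s'_k)$ we have $t/L=y_k+O(1/L)$. The function $\lambda_k$ is
uniformly continuous and is bounded below on $[0,1]$, so
$\Lambda_k(t)\ge(1-\eta)e^{-L}\lambda_k(y_k)$ for large $L$. By the definition of
$\Psi$, the right side of \eqref{priced} is therefore at least
\[
(1-\eta)e^{-L}\psi(y)\theta(s')\ge(1-\eta)^2e^{-L}\psi(y)\theta(s)
\ge e^{-L-z}\theta(s).
\]
This proves the claim. Summing \eqref{priced}, every packing with corners in $W$
has mass at most $\eps$.

The restriction $Ly_n+z>0$ only affects points with $y_n=O(1/L)$. Integrating
over $z$ and then $y$ gives
\[
\gamma(W)\ge L^{n-1}e^{-L}\Big((1-\eta)^2\int_\Delta\psi-\eta-o(1)\Big),
\qquad L^{n-1}e^{-L}=\eps L^{n-2}.
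\]

Choose a dense sequence $a^1,a^2,\dots$ in $W$ such that no two terms agree in
any component. Since $W$ is open, it is covered by the orthants
$a^i+[0,\infty)^n$. Choose $N$ so that the union of the first $N$ orthants has
mass at least $(1-\eta)\gamma(W)$, and put
\[
V=\big\{(T_1(a^i_1),\dots,T_n(a^i_n)):i\le N\big\}.
\]
Then $M_f(V)\ge(1-\eta)\gamma(W)$. The $f_k$ are continuous, so
lemma~\ref{shift} applies and gives $S_f(V)\le\eps$. None of the estimates
depends on $f$, and $\eta$ was arbitrary.
\end{proof}

\section{Step 1: fractional configurations}

In this section and the next, $n\ge3$. On $\R^{n-1}$ consider the $n$ linear
forms
\[
\pi_k(y)=y_k\quad(k<n),\qquad\pi_n(y)=\Sigma y.
\]
If $\rho$ is continuous with compact support, the image of $\rho(y)\,dy$ under
$\pi_k$ has a continuous, compactly supported density. We call this density the
$k$th \emph{marginal} of $\rho$.

\begin{lemma}\label{fractional}
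Let $C>C_n$ and $0<b<1$. There are finitely many $s^\tau\in(0,\infty)^n$ and
continuous, compactly supported $\rho_\tau\ge0$ on $\R^{n-1}$, with marginals
$\rho_{\tau,k}$, such that
\begin{align}
\sum_\tau\theta(s^\tau)\rho_\tau(y)&\ge1/C,\qquad y\in b\Delta,\label{cover}\\
\max_{t\in\R}\sum_\tau s^\tau_k\rho_{\tau,k}(t)&<1,\qquad k=1,\dots,n.
\label{load}
\end{align}
\end{lemma}

\begin{proof}
Let $\phi$ be a continuous probability density supported in $[-d,0]^{n-1}$, where
$d=(1-b)/(n-1)$, and let $\phi_k$ be its marginals. Then $\one_\Delta*\phi=1$ on
$b\Delta$.

Call a finite family $(s^\tau,q_\tau)$ a \emph{rule} if
$s^\tau\in(0,\infty)^n$, the $q_\tau\ge0$ are Borel, and
$\sum_\tau\theta(s^\tau)q_\tau=\one_\Delta$. Its \emph{load} is
$\ell=(\ell_1,\dots,\ell_n)$, where
\[
\ell_k(t)=\sum_\tau s^\tau_k\int q_\tau(y)\,\phi_k(t-\pi_k(y))\,dy.
\]
Each $\ell_k$ is continuous and vanishes outside $[-1,1]$. It suffices to find a
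rule with $\max_{k,t}\ell_k(t)<C$, since then $\rho_\tau=C^{-1}q_\tau*\phi$
satisfies \eqref{cover} and \eqref{load}.

Suppose there is none. The loads form a convex set of $n$-tuples of continuous
functions on $[-1,1]$. This set is disjoint from the open convex set
$\mathcal O$ of tuples whose values are all less than $C$. By the Hahn--Banach
and Riesz theorems, the two sets are separated by signed measures
$\mu_1,\dots,\mu_n$, not all zero. Since $\mathcal O$ is preserved by subtracting
non-negative functions, the $\mu_k$ are non-negative. Normalizing their total
mass to $1$, we get
\begin{equation}\label{separate}
\sum_k\int\ell_k\,d\mu_k\ge C\qquad\text{for every rule.}
\end{equation}
Put $\lambda_k(u)=\int\phi_k(t-u)\,d\mu_k(t)$ and
$\lambda(y)=(\lambda_k(\pi_k(y)))_{k\le n}$. The $\lambda_k$ are continuous and
non-negative, with total integral $1$. By Fubini's theorem, the left side of
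\eqref{separate} is
\[
\sum_\tau\int q_\tau(y)\,\big(s^\tau\cdot\lambda(y)\big)\,dy.
\]
Applying \eqref{Cnineq} with $\lambda_n(1-\cdot)$ as the last function gives
$\int_\Delta\Psi(\lambda(y))\,dy\le C_n<C$. Let $s^1,s^2,\dots$ be dense in
$(0,\infty)^n$. By dominated convergence, there is $N$ with
\[
\int_\Delta\min_{\tau\le N}\frac{s^\tau\cdot\lambda(y)}{\theta(s^\tau)}\,dy<C.
\]
Let $q_\tau=1/\theta(s^\tau)$ on the part of $\Delta$ where $\tau$ is the first
minimizing index, and $q_\tau=0$ elsewhere. This rule contradicts
\eqref{separate}.
\end{proof}

\section{Step 2: rounding}

We first put theorem~\ref{PSK} in weighted form. Given edge weights $w(e)\ge0$,
the \emph{degree} of a vertex is the total weight of the edges containing it. The
\emph{codegree} of two distinct vertices is the total weight of the edges
containing both.

\begin{lemma}\label{matching}
For every $n$ and $0<\eta<1$ there is $\beta>0$ with the following property.
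Suppose a finite $n$-uniform hypergraph has weights $w$ with all degrees at most
$1$ and all codegrees at most $\beta$. Then for every function $u\ge0$ on the
edges, some matching $\mathcal M$ satisfies
\[
\sum_{e\in\mathcal M}u(e)\ge(1-\eta)\sum_ew(e)u(e).
\]
\end{lemma}

\begin{proof}
Take $\beta$ from theorem~\ref{PSK} for $n+1$ and $\eta/2$. For a large integer
$D$, replace each edge $e$ by $\lfloor Dw(e)\rfloor$ copies, and add a new vertex
of its own to each copy. Theorem~\ref{PSK} partitions the copies into at most
$(1+\eta/2)D$ matchings. The best of these has total $u$-value at least
$\sum_e\lfloor Dw(e)\rfloor u(e)/((1+\eta/2)D)$. For large $D$ this is at least
the required bound.
\end{proof}

This cannot be applied directly to boxes, because a side is an interval and not a
vertex. We first cut the axes at random into tiles of the lengths that will be
needed. The tiles then serve as vertices.

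\begin{lemma}\label{rounding}
Let $(s^\tau,\rho_\tau)$ be as in lemma~\ref{fractional}, and let $0<\eta<1$.
There is $L_0$ such that for all $L\ge L_0$ and all bounded Borel $F\ge0$ on
$\R^{n-1}$, some configuration satisfies
\[
\sum_i\theta(s^i)F(y^i)\ge\frac{(1-\eta)^4}{L^{n-2}}
\int F(y)\sum_\tau\theta(s^\tau)\rho_\tau(y/L)\,dy.
\]
\end{lemma}

\begin{proof}
By \eqref{load}, we can fix $\delta>0$ so small that
\[
r_{\tau,k}=\rho_{\tau,k}+\delta,\qquad\sigma^\tau_k=s^\tau_k+\delta
\]
satisfy $\sum_\tau\sigma^\tau_kr_{\tau,k}(t)\le1$ for all $k$ and $t$. Let
$\sigma=\max\sigma^\tau_k$, and fix $R>\sigma$ with $(1-\sigma/R)^n\ge1-\eta$.
All $O$ and $o$ terms below refer to $L\to\infty$. They are uniform in $F$, in
positions on the axes, and in the outcomes conditioned on.

\emph{The tiles.} Take $n$ copies of $\R$, called axes, and treat them
independently. On axis $k$ choose an offset uniformly in $[0,R)$. Cut the axis
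into blocks $[z,z+R)$, with $z$ congruent to the offset modulo $R$. Given the
offsets, fill the blocks independently as follows. The block $[z,z+R)$ of axis
$k$ receives type $\tau$ with probability $\sigma^\tau_kr_{\tau,k}(z/L)$, and is
left empty with the remaining probability. If it has type $\tau$, choose $\omega$
uniformly in $[0,\sigma^\tau_k)$ and mark the points of
\[
(z+\omega+\sigma^\tau_k\mathbb Z)\cap[z,z+R-\sigma).
\]
A mark $a$ in this block has type $\tau$ and carries the tile
$[a,a+\sigma^\tau_k)$. The tiles on each axis are pairwise disjoint. In
particular, marks are more than $\delta$ apart.

The function $r_{\tau,k}$ is uniformly continuous and at least $\delta$. So,
given the offsets, the mean measure of the marks of type $\tau$ on axis $k$ has
density
\begin{equation}\label{intensity}
(1+o(1))\,r_{\tau,k}(a/L)\,\chi_k(a),
\end{equation}
where $\chi_k$ is the indicator of the union of the intervals
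$[z,z+R-\sigma)$. Averaging over the offset gives $\E\chi_k(a)=1-\sigma/R$.

\emph{The hypergraph.} The vertices are the marks. An edge is a tuple
$e=(a_1,\dots,a_n)$ of marks of a common type $\tau$, one on each axis, such that
$y=(a_1,\dots,a_{n-1})$ satisfies
\begin{equation}\label{edge}
\rho_\tau(y/L)>0,\qquad a_n\le\Sigma y+c(s^\tau)<a_n+\delta.
\end{equation}
Give this edge the weight and the value
\[
w(e)=\frac{(1-\eta)\,\rho_\tau(y/L)}
{\delta L^{n-2}\prod_{k=1}^nr_{\tau,k}(\pi_k(y)/L)},
\qquad u(e)=\theta(s^\tau)F(y).
\]
By \eqref{edge}, the $n$ intervals attached to $(y,s^\tau)$ in the definition of
a configuration lie inside the tiles of $a_1,\dots,a_n$. So every matching gives
a configuration, and it suffices to find a matching of large value.

\emph{Codegrees.} Since $\rho_\tau$ has compact support, only $O(L)$ blocks can
contain a vertex of an edge. Each block has $O(1)$ marks. Given the type and
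$n-1$ entries of an edge, \eqref{edge} confines the last entry to an interval of
length $\delta$. Hence any two specified entries extend to $O(L^{n-3})$ edges.
Each edge has weight $O(L^{2-n})$. So in every outcome all codegrees are
$O(1/L)$.

\emph{Degrees.} For $a\in\R$, let $d_{k,\tau}(a)$ be the degree that a mark of
type $\tau$ at the point $a$ of axis $k$ would have. It depends only on the other
axes. Condition on the offsets, and use \eqref{intensity} with $\chi_j\le1$. For
$k<n$, integrating over $a_n$ contributes at most
$(1+o(1))\delta\,r_{\tau,n}(\Sigma y/L)$. Integrating next over the $y_j$ with
$j\ne k$ gives
\[
\E\,d_{k,\tau}(a)\le(1+o(1))(1-\eta)\frac{\rho_{\tau,k}(a/L)}{r_{\tau,k}(a/L)}.
\]
For $k=n$, the image of $\rho_\tau(y/L)\,dy$ under $\pi_n$ has density
$L^{n-2}\rho_{\tau,n}(t/L)$, so
\[
\E\,d_{n,\tau}(a)\le(1+o(1))\frac{1-\eta}{\delta}
\int_{a-c(s^\tau)}^{a-c(s^\tau)+\delta}
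\frac{\rho_{\tau,n}(t/L)}{r_{\tau,n}(t/L)}\,dt.
\]
In both cases the mean is at most $1-\eta+o(1)$.

By the count used for codegrees, changing the contents of one block changes
$d_{k,\tau}(a)$ by $O(1/L)$, and only $O(L)$ blocks matter. Now condition also on
the contents of one specified block on each axis. The mean changes by $O(1/L)$,
and by the Efron--Stein inequality the conditional variance is $O(1/L)$.
Chebyshev's inequality gives
\begin{equation}\label{bad}
P\big(d_{k,\tau}(a)>1\ \big|\ \text{the offsets and these $n$ blocks}\big)=O(1/L).
\end{equation}

\emph{The matching.} Call an edge \emph{good} if all its vertices have degree at
most $1$. Given the offsets, fix one block on each axis and condition on their
contents. This determines the edges with vertices in these blocks, together with
their weights and values. By \eqref{bad}, each of these edges is good with
conditional probability $1-O(1/L)$. Summing over the choices of blocks,
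\[
\E\sum_{e\text{ good}}w(e)u(e)\ge(1-o(1))\,\E\sum_ew(e)u(e).
\]
The axes are independent, so \eqref{intensity} and \eqref{edge} give
\[
\E\sum_ew(e)u(e)=(1+o(1))\Big(1-\frac\sigma R\Big)^n\frac{1-\eta}{L^{n-2}}
\int F(y)\sum_\tau\theta(s^\tau)\rho_\tau(y/L)\,dy.
\]
Choose an outcome for which the sum over good edges is at least its mean. The
hypergraph of good edges has degrees at most $1$ and codegrees $O(1/L)$. For
large $L$, lemma~\ref{matching} applies to it and gives the required matching.
\end{proof}

\section{Main result for $n$ random variables}

\begin{theorem}\label{linear}
Let $n\ge3$ and $C>C_n$. For all $L\ge L_0(n,C)$ and every closed up-set
$U\subset[0,\infty)^n$,
\[
\gamma(U)\le CL^{n-2}\nu(U)+G_{n-1}(e^{-L}).
\]
\end{theorem}

\begin{proof}
Choose $C'>C_n$, $b<1$ and $\eta>0$ with $(1-\eta)^4b^{n-2}/C'\ge1/C$. Apply
lemma~\ref{fractional} with $C'$ and $b$, and then lemma~\ref{rounding} at scale
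$L/b$ with $F=F_U$. By lemma~\ref{oblivious} and \eqref{cover},
\[
\nu(U)\ge\frac1{CL^{n-2}}\int_{L\Delta}F_U.
\]
The integral of $F_U$ outside $L\Delta$ is at most
$P(\xi_1+\cdots+\xi_{n-1}>L)=G_{n-1}(e^{-L})$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{main} (i)]
For $n=2$ this is the inequality in theorem~\ref{two}, since $C_2=1/\kappa_2$.
For $n\ge3$, fix $C>C_n$ and $\eta>0$, and put $L=(1+\eta)\log(1/\eps)$. Then
$G_{n-1}(e^{-L})=o(\eps)$. By theorem~\ref{linear} and lemma~\ref{sandwich}, for
small $\eps$ and all $f$ and $V$,
\[
M_f(V)\le C(1+\eta)^{n-2}\log^{n-2}(1/\eps)\,S_f(V)+o(\eps).
\]
Both implications follow on letting $C\searrow C_n$ and $\eta\searrow0$.
\end{proof}

\section{Conditionally tail bounded random variables}

\begin{proof}[Proof of corollary~\ref{conditional}]
The upper bounds follow from $A_f\le M_f$. For the lower bounds, note that $X$ is
conditionally tail bounded if each $X_k$ is a function of $\xi_1,\dots,\xi_k$
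with $|X_k|\le T_k(\xi_k)$.

Let $n=2$ and let $V$ be finite. Among the $v\in V$ with $|v_1|\le T_1(\xi_1)$,
choose one with $|v_2|$ least, breaking ties in a fixed order. Put $X_1=v_1$, and
put $X_2=v_2$ if $|v_2|\le T_2(\xi_2)$. Set any component not yet defined to $0$.
Then $X\in V$ whenever $\widetilde X\in V^\uparrow$. So $A_f(V)=M_f(V)$, and
optimality follows from theorem~\ref{two}.

Let $n\ge3$ and $d,K>0$. Let $\mathcal Y$ be the set of
$y\in(d\mathbb Z)^{n-1}\cap[0,K]^{n-1}$ with $e^{-\Sigma y}\le\eps$. Give the
points of $\mathcal Y$ distinct labels $z(y)\in(0,d)$, and put
\[
V=\big\{(T_1(y_1),\dots,T_{n-1}(y_{n-1}),T_n(z(y))):y\in\mathcal Y\big\}.
\]
A point of $V$ is determined by its last component. Conditioning on $X_n$
therefore gives $S_f(V)\le\max_{y\in\mathcal Y}e^{-\Sigma y}\le\eps$.

On the other hand, let $Y_k=d\lfloor\xi_k/d\rfloor$ and $X_k=T_k(Y_k)$ for $k<n$.
Let $X_n=T_n(z(Y))$ if $Y\in\mathcal Y$ and $\xi_n\ge d$, and $X_n=0$ otherwise.
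This shows $A_f(V)\ge e^{-d}P(Y\in\mathcal Y)$. As $d\to0$ and $K\to\infty$, the
right side tends to $G_{n-1}(\eps)$, which is at least
$\eps\log^{n-2}(1/\eps)/(n-2)!$.
\end{proof}

\section{Solving examples 1 and 2}\label{solving}

Here $\widetilde X_k=e^{\xi_k}\ge1$, so
$P(\widetilde X_1\widetilde X_2\ge t)=G_2(1/t)=(1+\log t)/t$.

\textbf{Example 1}: We have $V^\uparrow=\{r\in[0,\infty)^2:r_1r_2\ge t\}$, which
gives $M_f(V)$. The lower bound in \eqref{ex1} is theorem~\ref{two}. For the
upper bound, independence gives
\[
P(X_1X_2=t)\le\sum_{v>0}P(|X_1|=v)\,P(|X_2|=t/v),
\]
a sum with countably many non-zero terms. The terms with $v<1$ or $v>t$
contribute at most $2/t$. Put $L=\log t$. By lemma~\ref{shift}, any finite sum of
the other terms is at most the mass of a packing with corners on the line
$x_1+x_2=L$. Each of its boxes has mass $\theta(s)/t\le1/t$. At most two boxes
have a side containing $L$. The other boxes have both sides inside $[0,L)$, so by
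\eqref{amgm} their total mass is at most $\kappa_2L/t$. This proves \eqref{ex1}.

\textbf{Example 2}: We have $g(x)\le x_1^2x_2^2$, with equality when $x_1x_3=1$.
So $g^*(r)=r_1^2r_2^2$ when all $r_k\ge1$, which gives $M_f(V)$. Taking
$X_1=X_3=1$ and $X_2=\widetilde X_2$ shows $S_f(V)\ge1/t$.

For the upper bound, $1-(u-1)^2=u(2-u)$ is positive only for $0<u<2$, and it is
at most $2u$. So $g(X)\ge t^2$ implies $|X_2|Z\ge t$, where
\[
Z=|X_1|\sqrt{2|X_1X_3|}\;\one\{|X_1X_3|<2\}.
\]
Since $X_2$ is independent of $Z$, this has probability at most $\E Z/t$. If
$X_3=0$ then $Z=0$. Given $|X_3|=a>0$, the conditional mean of $Z$ is at most
\[
\sqrt{2a}\;\E\min\{|X_1|,2/a\}^{3/2}
\le\sqrt{2a}\int_0^{2/a}\frac32\,r^{1/2}\,\frac{dr}{r}=6.
\]
This proves \eqref{ex2}.

\end{document}
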